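\documentclass[a4paper, 11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{\bf Short Proofs of Two Theorems on Total Variation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran proved that equivalence of mixtures of product distributions can be decided in deterministic polynomial time, and that the total variation distance between Ising models has no FPRAS unless $\NP \subseteq \RP$.
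We give a short proof of each theorem.
The first proof expands a square.
It needs no Gaussian elimination, and it lowers the running time from $O(nk^4|\Sigma|^4)$ to $O(nk^2|\Sigma|)$ for mixtures of $k$ components over $\Sigma^n$.
The second proof is a single reduction from \textsc{Independent Set}, given by one quadratic polynomial.
It needs no auxiliary spins and no earlier inapproximability result, and it applies even when one of the two models is a product distribution.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Two distributions $P$ and $Q$ on a finite set $D$ are at total variation (TV) distance
\[
\dtv(P,Q)
:= \max_{A \subseteq D} |P(A) - Q(A)|
= 1 - \sum_{x \in D} \min(P(x), Q(x)).
\]
When $P$ and $Q$ are described succinctly, $D$ is exponentially large, and even deciding whether this quantity vanishes is a nontrivial task.

For product distributions, exact computation of the TV distance is $\#\mathsf{P}$-complete~\cite{BGM23}, but multiplicative approximation takes polynomial time, with or without randomness~\cite{FGJW23,FLL24}.
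Approximation schemes have recently been found for mixtures of product distributions, both for a constant number of components~\cite{FFYZ26,Fu26} and, with randomness, for any number of them~\cite{BCFM26}.
They are also known for several families of spin systems~\cite{FLY25}.

This paper concerns the two main theorems of Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran~\cite{BGM24}, one on mixtures and one on Ising models.
We prove both, in slightly stronger forms, without using any result of that paper.

\subsection{Deciding Equivalence of Mixtures of Product Distributions}

A \emph{mixture of $k$ product distributions} on $\Sigma^n$ is a convex combination $P = \sum_{a=1}^k w_a P_a$ of product distributions $P_1, \dots, P_k$.
It is given by its weights and by the one-coordinate marginals of its components.
Different parameters can describe the same distribution, so equivalence cannot be decided by comparing parameters.

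\begin{theorem}
\label{thm:mixtures}
Given mixtures $P = \sum_{a=1}^k w_a P_a$ and $Q = \sum_{a=1}^k v_a Q_a$ of product distributions on $\Sigma^n$, one can decide deterministically, in time $O(nk^2|\Sigma|)$, whether $P = Q$.
If $P \neq Q$, one can find within the same time a string $x \in \Sigma^n$ with $P(x) \neq Q(x)$.
\end{theorem}

This implies \cite[Theorem~1]{BGM24}, which allows time $O(nk^4|\Sigma|^4)$ and asks for a string, of some length $i \leq n$, at which the marginals of $P$ and $Q$ on the first $i$ coordinates differ.

The proof in \cite{BGM24} attaches a linear equation to every prefix, maintains a basis for these equations by Gaussian elimination, and shows inductively that testing the basis is enough.
Tzeng's equivalence test for probabilistic automata~\cite{Tze92} is of the same kind.
We work instead with $(P-Q)^2$.
Its sum over all strings with a given prefix has a closed form, and this sum is positive exactly when the prefix extends to a witness.
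So one prefix can be followed in place of a whole basis.

The idea of testing an identity through a sum of squares is not ours.
Cortes, Mohri, and Rastogi~\cite{CMR07} decide equivalence of probabilistic automata by computing their $L_2$ distance.
Arvind, Joglekar, and Srinivasan~\cite{AJS09} use Hadamard products in the same way for noncommutative algebraic branching programs; see also \cite{AJ09}, which treats the search problem.
Both models can encode mixtures.
Those arguments construct a product automaton or program and then sum over its paths.
Our proof specializes them to mixtures, where the encoding, the product construction, and the path summation are all replaced by one use of the distributive law.
The witness is found by the standard method of conditional expectations.

\subsection{Inapproximability of Total Variation Distance Between Ising Models}

The \emph{Ising model} with interactions $\{w_{i,j}\}_{i<j}$ and fields $\{h_i\}_i$ is the distribution
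\[
P(x) \propto \exp\Bigl(\sum_{i<j} w_{i,j} x_i x_j + \sum_i h_i x_i\Bigr),
\qquad x \in \{-1,1\}^n.
\]
Its normalizing constant is called the \emph{partition function}.
The first sentence of the next theorem is the content of \cite[Theorem~2]{BGM24}.

\begin{theorem}
\label{thm:ising}
The TV distance between Ising models admits no FPRAS, unless $\NP \subseteq \RP$.
This remains true when one of the models is a product distribution and all parameters are integers of absolute value $O(n^4)$.
\end{theorem}

The proof in \cite{BGM24} has three stages.
It invokes the inapproximability of the partition function~\cite{JS93}, reduces the partition function to single-spin marginals, and reduces these marginals to TV distance, tracking the relative error through both reductions.
Feng, Liu, and Yang~\cite[Appendix~A]{FLY25} give a simplified proof by the same technique.
Their result covers additive error, and bounded-degree antiferromagnetic models beyond the uniqueness threshold with fields in $\{0, \pm\infty\}$.

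Our proof has one stage and makes one call to the approximation algorithm.
We write down an Ising model that is concentrated on a known configuration, unless a given graph has a large independent set, in which case that configuration has almost no mass.

This strategy is due to Bez\'akov\'a, Blanca, Chen, \v{S}tefankovi\v{c}, and Vigoda~\cite[Sections~2.1 and~3]{BBC19}, who used it to prove lower bounds for identity testing from samples.
They plant a known cut in a \textsc{MaxCut} instance by attaching two new vertices with parallel edges, and they prove that the resulting problem, \textsc{TwoLargeCuts}, is $\NP$-complete.
We need neither new vertices nor an intermediate problem.
Our known configuration is the empty set, and it is planted by multiplying a linear test for $|S| \geq t$ by $|S|$.
The product vanishes at the empty set, keeps the sign of the test elsewhere, and is still only quadratic.
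Independence is enforced by the usual edge penalty; see, for example, \cite{Luc14}.

\subsection{Paper Organization}

Section~\ref{sec:preliminaries} fixes conventions and recalls two textbook facts.
Sections~\ref{sec:mixtures} and~\ref{sec:ising} contain the proofs of Theorems~\ref{thm:mixtures} and~\ref{thm:ising}, and can be read independently.
Section~\ref{sec:discussion} notes the limits of the two arguments.

\section{Preliminaries}
\label{sec:preliminaries}

We write $[n] := \{1, \dots, n\}$, $uz$ for the concatenation of strings $u$ and $z$, and $\lambda$ for the empty string.
Empty products equal $1$.
The running time in Theorem~\ref{thm:mixtures}, like the one in \cite{BGM24}, counts arithmetic operations and comparisons.
For rational inputs we also bound the size of the numbers involved.

The two expressions for the TV distance show that, for every point $x \in D$,
\begin{equation}
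\label{eq:one-point}
Q(x) - P(x) \;\leq\; \dtv(P,Q) \;\leq\; 1 - \min(P(x), Q(x)).
\end{equation}

\begin{definition}
A \emph{fully polynomial-time randomized approximation scheme (FPRAS)} for a nonnegative function $F$ takes an instance $I$ and numbers $\varepsilon, \delta > 0$.
It runs in time polynomial in $|I|$, $1/\varepsilon$, and $1/\delta$, and with probability at least $1 - \delta$ its output lies between $F(I)/(1+\varepsilon)$ and $(1+\varepsilon)F(I)$.
\end{definition}

The next two facts are the only outside results that we use.

\begin{proposition}[\cite{Kar72}]
\label{prop:karp}
The following problem, \textsc{Independent Set}, is $\NP$-complete: given a simple graph $G$ on $[n]$ and $t \in [n]$, decide whether $G$ has an independent set of size at least $t$.
\end{proposition}

\begin{proposition}[\cite{Ko82}]
\label{prop:ko}
If $\NP \subseteq \BPP$, then $\NP \subseteq \RP$.
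\end{proposition}

(For the latter, use an amplified $\BPP$ algorithm for SAT to fix the variables of a formula one at a time, and accept only if the resulting assignment satisfies the formula.)

\section{Deciding Equivalence of Mixtures of Product Distributions}
\label{sec:mixtures}

Here we prove Theorem~\ref{thm:mixtures}.
List the $2k$ components of $P$ and $Q$ together, let $r_{a,i}$ be the marginal of the $a$-th of them on coordinate $i$, and let $c := (w_1, \dots, w_k, -v_1, \dots, -v_k)$.
Then
\[
P(x) - Q(x) = \sum_{a=1}^{2k} c_a \prod_{i=1}^n r_{a,i}(x_i).
\]
For a prefix $u \in \Sigma^j$, where $0 \leq j \leq n$, define
\[
N(u) := \sum_{z \in \Sigma^{n-j}} \bigl(P(uz) - Q(uz)\bigr)^2.
\]

\paragraph{Algorithm.}

If $N(\lambda) = 0$, report that $P = Q$.
Otherwise, start from $u = \lambda$, and $n$ times append to $u$ a symbol $y \in \Sigma$ with $N(uy) > 0$.
Output the resulting string $x$.

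\paragraph{Correctness.}

Being a sum of squares, $N(\lambda)$ vanishes exactly when $P = Q$.
If $N(u) > 0$ and $u$ has length less than $n$, then a suitable $y$ exists, because $N(u) = \sum_{y \in \Sigma} N(uy)$.
The output satisfies $(P(x) - Q(x))^2 = N(x) > 0$.

\paragraph{Running Time.}

For $u \in \Sigma^j$ and $a, b \in [2k]$, let
\[
\alpha_a(u) := c_a \prod_{i \leq j} r_{a,i}(u_i)
\qquad \text{and} \qquad
M_j(a,b) := \prod_{i > j} \, \sum_{y \in \Sigma} r_{a,i}(y) \, r_{b,i}(y).
\]
Expanding the square and applying the distributive law gives
\begin{equation}
\label{eq:square}
N(u)
= \sum_{a,b} \alpha_a(u) \, \alpha_b(u) \sum_{z_{j+1}, \dots, z_n} \, \prod_{i > j} r_{a,i}(z_i) \, r_{b,i}(z_i)
= \sum_{a,b} \alpha_a(u) \, \alpha_b(u) \, M_j(a,b).
\end{equation}
Tabulate $M_n, M_{n-1}, \dots, M_0$ in this order.
Each of the $O(nk^2)$ entries costs $O(|\Sigma|)$ operations, since $M_{j-1}(a,b)$ has just one more factor than $M_j(a,b)$.
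During the search, store the $2k$ numbers $\alpha_a(u)$ for the current prefix.
As $\alpha_a(uy) = \alpha_a(u) \, r_{a,j+1}(y)$, each of the at most $n|\Sigma| + 1$ evaluations of \eqref{eq:square} costs $O(k^2)$ operations.
The total is $O(nk^2|\Sigma|)$. \qed

\paragraph{Size of the Numbers.}

Suppose that the inputs are rational, and let $d$ be the product of their denominators.
Every number computed above is an integer multiple of $d^{-(2n+2)}$.
It has absolute value at most $4$, because $\sum_a |c_a| = 2$ and $0 \leq M_j(a,b) \leq 1$.
So the algorithm also takes polynomially many bit operations.

\section{Inapproximability of Total Variation Distance Between Ising Models}
\label{sec:ising}

We first give the reduction and then deduce Theorem~\ref{thm:ising}.

\subsection{Reducing Independent Set to TV Distance}

\begin{proposition}
\label{prop:gap}
Given a simple graph $G$ on $[n]$ and $t \in [n]$, one can construct in polynomial time Ising models $P$ and $Q$ on $n$ spins such that $\dtv(P,Q) \geq 1 - 3^{-n}$ if $G$ has an independent set of size at least $t$, and $\dtv(P,Q) \leq 3^{-n}$ otherwise.
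The model $Q$ is a product distribution, and all parameters are integers of absolute value $O(n^4)$.
\end{proposition}

\begin{proof}
Identify $x \in \{-1,1\}^n$ with the set $S := \{i : x_i = 1\}$, and let $m(S)$ be the number of edges of $G$ inside $S$.
Define
\[
f(S) := |S| \, \bigl(2|S| - 2t + 1\bigr) - 2n^2 m(S),
\qquad
P(S) \propto e^{2n f(S)},
\qquad
Q(S) \propto e^{-2n|S|}.
\]
The indicator of $i \in S$ is $(1 + x_i)/2$, so both exponents have degree at most two in $x$, and $P$ and $Q$ are Ising models.
Explicitly, $Q$ has no interactions and all fields equal to $-n$, while $P$ has
\[
w_{i,j} = 2n - n^3 A_{i,j}
\qquad \text{and} \qquad
h_i = n(2n - 2t + 1) - n^3 \deg(i),
\]
where $A$ is the adjacency matrix of $G$.

Under $Q$, each nonempty set is at most $e^{-2n}$ times as likely as $\emptyset$.
Hence
\begin{equation}
\label{eq:empty}
Q(\emptyset) \geq 1 - (2^n - 1) \, e^{-2n}.
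\end{equation}

Suppose that $G$ has an independent set $S$ with $|S| \geq t$.
Then $f(S) \geq 1$ while $f(\emptyset) = 0$, so $P(\emptyset) \leq e^{-2n} P(S) \leq e^{-2n}$.
By \eqref{eq:one-point} and \eqref{eq:empty},
\[
\dtv(P,Q) \geq Q(\emptyset) - P(\emptyset) \geq 1 - 2^n e^{-2n}.
\]

Suppose that $G$ has no such set.
Then a nonempty $S$ either has $|S| \leq t - 1$, which gives $f(S) \leq -|S|$, or contains an edge, which gives $f(S) \leq n(2n-1) - 2n^2 = -n$.
In both cases $f(S) \leq -1$, so the bound \eqref{eq:empty} holds for $P$ as well.
By \eqref{eq:one-point},
\[
\dtv(P,Q) \leq 1 - \min(P(\emptyset), Q(\emptyset)) \leq 2^n e^{-2n}.
\]
Finally, $2^n e^{-2n} \leq 3^{-n}$, since $e^2 > 6$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ising}}

Suppose that there is an FPRAS.
Given $(G,t)$, run it on the pair $(P,Q)$ of Proposition~\ref{prop:gap} with $\varepsilon = \delta = 1/4$.
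The distance is at least $2/3$ on yes-instances and at most $1/3$ on no-instances.
So, with probability at least $3/4$, the output is at least $8/15$ in the first case and at most $5/12$ in the second.
Comparing the output with $1/2$ places \textsc{Independent Set} in $\BPP$.
Propositions~\ref{prop:karp} and~\ref{prop:ko} now give $\NP \subseteq \RP$. \qed

\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:mixtures} relies on the fact that real squares cannot cancel.
This costs nothing for probability distributions, but the basis method has the advantage of working over any field.
Our running time exceeds the number of input parameters by a factor of order $k$.
Can a deterministic algorithm avoid this factor while keeping its numbers of polynomial length?

The gap in Proposition~\ref{prop:gap} tends to $1$, so the same comparison with $1/2$ also excludes every constant additive error below $1/2$, unless $\NP \subseteq \RP$.
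On the other hand, our model $P$ is dense and its parameters grow with $n$.
The theorem of \cite{BGM24} permits this, but we do not recover the bounded-degree result of \cite{FLY25}.
Is there an equally short reduction with bounded degrees and bounded parameters?

\end{document}
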